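# Convergence of Denoising Diffusion Probabilistic Models in Rényi Divergence: A Discrete-Time Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract**—Liu, Mazuelas, Yu, Liao, Wang, and Shen recently bounded the Rényi divergence error of denoising diffusion probabilistic models (DDPMs) by a sum of mixing, score estimation, and discretization errors. We give a short proof of their theorem that works only on the time grid. The exact reverse transition and the DDPM transition share a Gaussian factor, so the divergence between them is controlled by their means and by the Lipschitz constant of the score. The Cauchy–Schwarz inequality then adds up the steps. Girsanov's theorem, the score perturbation lemma, and estimates on the increments of the diffusion are not needed. The resulting bound has explicit constants, no asymptotic remainder, and no dependence on the sub-Gaussian parameter of the target. It also lowers the iteration complexity for $\epsilon$-accuracy in $\alpha$-Rényi divergence from order $\alpha^3/\epsilon$ to order $\alpha/\epsilon$, up to logarithmic factors.

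**Index Terms**—Rényi divergence, diffusion models, Markov chains, logarithmic Sobolev inequality.

## I. Introduction

A denoising diffusion probabilistic model (DDPM) [2], [3] turns Gaussian noise into data through a sequence of Gaussian steps, each guided by an estimated score. Most guarantees for this sampler are stated in total variation (TV), Kullback–Leibler (KL) divergence, or Wasserstein distance. A guarantee in Rényi divergence of order $\alpha>1$ gives tighter control over how much the sampler can underweight a rare event.

Liu et al. [1, Theorem 8] obtained such a guarantee by a continuous-time argument. They introduce an auxiliary diffusion, then apply a weak triangle inequality and Girsanov's theorem. This leaves an exponential moment of the drift error along the whole path. To bound it, they invoke a score perturbation lemma and split the exponent into five terms. Three of these need separate moment estimates, for the score, the position, and the increments of the process.

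Most of this work serves to track the score *between* grid points, and it can be avoided. By Bayes' rule, an exact reverse step is a Gaussian density multiplied by the next marginal density, and this Gaussian has the same covariance as the DDPM step. The log-ratio of the two transitions is therefore nearly affine, and its slope is essentially fixed by the difference of their means. Tweedie's formula gives that difference exactly, in terms of the score at the *current* grid point. This observation leads to the following contributions.

- We prove the theorem of [1] from a single one-step estimate and a chain rule. Besides basic properties of the Rényi divergence, we quote only the Gaussian log-Sobolev inequality (LSI) and its equivalent form, Nelson's hypercontractivity.
- The proof yields a sharper statement. The remainder term and the sub-Gaussian parameter disappear, and the iteration complexity is linear in $\alpha$ up to logarithms.

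Section II credits the ideas on which we rely, and Section III fixes the model. Section IV states the results and derives the main theorem from the estimates proved in the appendices. Sections V and VI discuss the scope of the argument and conclude.

### Notations

We write $\xi$ for the standard Gaussian distribution on $\mathbb R^d$ and $\Xi$ for a vector with this law. Distributions are identified with their Lebesgue densities. The minimum of $a$ and $b$ is $a\wedge b$, and $\lesssim$ hides a universal constant. Throughout,
$$\alpha>1,\qquad q:=2\alpha-1 .$$

## II. Related Work

*a) Rényi Divergence:* The closest work is [1]. The theorem is due to its authors, and we know of no proof other than theirs. Their discretization analysis adapts the TV analysis of [4], including the score perturbation lemma of [4], [5]. Our chain rule (Theorem 2) is a discrete counterpart of the familiar Hölder bound for exponential martingales used in [1, Appendix B]. It is also an averaged relative of the worst-case composition rule of differential privacy [6].

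*b) Discrete-Time Analyses:* Comparing the two chains step by step in KL divergence goes back to the variational objective of DDPMs [2]. Reeves and Pfister [7] use this viewpoint to give elementary KL guarantees. Chen, Chewi, Daskalakis, and Rakhlin [8] treat the reverse transition as a tilted Gaussian in order to design a different, high-accuracy sampler. The closeness of smooth tilts to Gaussians also underlies the proximal sampler of [9]. We prove the version that we need (Lemma 10) by Herbst's argument [10], and we compute the mean by Tweedie's formula [11].

*c) Mixing and Score Concentration:* Lemmas 8 and 9 are essentially known, and we include their short proofs. The first is hypercontractivity written in terms of Rényi divergence; see [12, Section 3.2.3], [13, Lemma 3.4], and [14, Lemma 14]. The second combines Negrea's proof that a Lipschitz score is sub-Gaussian [15], [16] with Gaussian averaging as in [17].

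## III. Problem Formulation

### A. Denoising Diffusion Probabilistic Models

We use the model of [1]. Given a target $\mu$ on $\mathbb R^d$ and a positive schedule $\gamma$, the forward Ornstein–Uhlenbeck (OU) process is
$$\mathrm dX^{\rm OU}_t=-\gamma(t)X^{\rm OU}_t\,\mathrm dt+\sqrt{2\gamma(t)}\,\mathrm dW_t,\qquad X_0^{\rm OU}\sim\mu .$$
Fix a grid $0=t_0<\dots<t_K=T$, let $\bar\gamma(t)=\gamma(T-t)$, and put
$$h_k:=\int_{t_k}^{t_{k+1}}\bar\gamma(t)\,\mathrm dt,\qquad v_k:=e^{2h_k}-1,\qquad \Gamma:=\sum_kh_k,\qquad \Delta:=\max_kh_k .$$
Sums and maxima run over $0\le k<K$. In [1], $\Gamma$ and $\Delta$ are denoted by $\tilde\Gamma(T)$ and $\Delta_{\max}$.

On the grid, the exact reverse process is $X_k:=X^{\rm OU}_{T-t_k}$. It is a Markov chain, because the Markov property is preserved by time reversal. Let $\rho_k$ be the law of $X_k$, so that $\rho_K=\mu$, and let $s_k:=\nabla\log\rho_k$ be its score. Solving the OU equation gives
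$$e^{h_k}X_k=X_{k+1}+\sqrt{v_k}\,\Xi_k,\qquad \Xi_k\sim\xi\ \text{ independent of }X_{k+1}. \tag{1}$$
We write $P_k(x,\cdot)$ for the law of $X_{k+1}$ given $X_k=x$.

The DDPM starts from $\xi$ and uses measurable score estimates $S_k:\mathbb R^d\to\mathbb R^d$. On $[t_k,t_{k+1})$ it follows the linear equation $\mathrm d\widehat X_t=\bar\gamma(t)(\widehat X_t+2S_k(\widehat X_{t_k}))\,\mathrm dt+\sqrt{2\bar\gamma(t)}\,\mathrm dW_t$. On the grid it is therefore the Markov chain with transitions
$$Q_k(x,\cdot)=\mathcal N\big(a_k(x),\,v_kI_d\big),\qquad a_k(x):=e^{h_k}x+2(e^{h_k}-1)S_k(x). \tag{2}$$
Its law after $K$ steps is denoted by $\widehat\mu$.

### B. Rényi Divergence

**Definition 1** (Rényi Divergence). For $r>1$ and $P\ll Q$,
$$\mathcal R_r(P\|Q):=\frac1{r-1}\log\mathbb E_Q\Big[\Big(\frac{\mathrm dP}{\mathrm dQ}\Big)^{r}\Big]=\frac1{r-1}\log\mathbb E_P\Big[\Big(\frac{\mathrm dP}{\mathrm dQ}\Big)^{r-1}\Big].$$
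If $P\not\ll Q$, the divergence is infinite.

This quantity is nondecreasing in $r$. It also satisfies the data processing inequality: applying the same measurable map to $P$ and $Q$ cannot increase it [18].

We use two classical facts about $\xi$. The first is the Gaussian LSI [19]: if $\nu=e^g\xi$ is a probability distribution and $g\in C^1$, then
$$\mathbb E_\nu[g]\le\tfrac12\,\mathbb E_\nu\|\nabla g\|^2. \tag{3}$$
The second is Nelson's hypercontractivity [20], [19]: the OU operator $U_tg(x):=\mathbb E\,g(e^{-t}x+\sqrt{1-e^{-2t}}\,\Xi)$ satisfies
$$\|U_tg\|_{L^q(\xi)}\le\|g\|_{L^r(\xi)}\qquad\text{whenever } t\ge0\text{ and } q-1=e^{2t}(r-1). \tag{4}$$

## IV. Main Results

Section IV-A gives a bound for arbitrary Markov chains. Section IV-B states the error bound for DDPMs, and Section IV-C derives it.

### A. Rényi Divergence for Markov Chains with Mismatched Kernels

**Theorem 2.** *Consider two Markov chains on $\mathbb R^d$ with positive initial densities $\rho_0,\widehat\rho_0$, positive transition densities $P_k,Q_k$, and terminal laws $\rho_K,\widehat\rho_K$. Suppose that $D_k(x):=\mathcal R_q(P_k(x,\cdot)\|Q_k(x,\cdot))$ is finite for all $k$ and $x$. Then, with $(X_k)$ denoting the first chain,*
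$$\mathcal R_\alpha(\rho_K\|\widehat\rho_K)\le\mathcal R_q(\rho_0\|\widehat\rho_0)+\frac1{q-1}\log\mathbb E\exp\Big((q-1)\sum_kD_k(X_k)\Big). \tag{5}$$

The proof, in Appendix A, is one application of the Cauchy–Schwarz inequality. Since the initial laws may differ, no auxiliary process will be required.

### B. Rényi Divergence Error of DDPM

The score error is measured exactly as in [1].

**Definition 3** (Score Estimation Error). Along the exact chain, set
$$\varepsilon^2_{\rm score}:=\frac1\Gamma\sum_kh_k\|S_k(X_k)-s_k(X_k)\|^2 .$$

**Assumption 4** (Lipschitz Score Function). For $0\le k\le K$, the density $\rho_k$ is positive and differentiable, and $s_k$ is $L$-Lipschitz.

Liu et al. assume this Lipschitz bound at all times. They also assume that $\mu$ is $\sigma$-sub-Gaussian, with a mean of norm $m$. Their theorem states that
$$\mathcal R_\alpha(\mu\|\widehat\mu)\lesssim\mathcal E^M+\mathcal E^S+\mathcal E^D+o(\mathcal E^D), \tag{6}$$
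where $o(\mathcal E^D)/\mathcal E^D\to0$ as $\Delta\to0$ and
$$\begin{aligned}
\mathcal E^M&:=e^{-2\Gamma/(2\alpha-1)}\,\mathcal R_{2\alpha-1}(\mu\|\xi),\\
\mathcal E^S&:=\frac1{\alpha-1}\log\mathbb E\exp\big(8(2\alpha-1)(4\alpha-1)\Gamma\varepsilon_{\rm score}^2\big),\\
\mathcal E^D&:=\frac{\alpha^2}{\alpha-1}L^2\Gamma\big(d\Delta+(m^2+\sigma^2d)\Delta^2\big).
\end{aligned}$$
We prove it in the following explicit form.

**Theorem 5** (Rényi Divergence Error of DDPMs). *Let Assumption 4 hold, and let*
$$\Delta\le L\wedge\frac1{24qL}\wedge\frac1{4q\sqrt{L\Gamma}} . \tag{7}$$
*Then*
$$\mathcal R_\alpha(\mu\|\widehat\mu)\le\frac{q\,\mathcal R_q(\mu\|\xi)}{e^{2\Gamma}+q-1}+\frac{\log\mathbb E\exp\big(16q(q-1)\Gamma\varepsilon_{\rm score}^2\big)}{2(q-1)}+75\,qL^2d\,\Gamma\Delta . \tag{8}$$
*In particular, under the hypotheses of [1],*
$$\mathcal R_\alpha(\mu\|\widehat\mu)\le\mathcal E^M+\tfrac14\mathcal E^S+150\,\mathcal E^D. \tag{9}$$

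**Remark 1** (Range of Step Sizes). The remainder in (6) is specified only as $\Delta\to0$, and (7) holds for all small $\Delta$. Hence (9) gives (6) in full, with a remainder that is eventually zero. Condition (7) also covers the regime in which (6) was derived, since [1, Appendix C] takes $L\gtrsim1$ and $\alpha^2L^2d\,\Gamma\Delta=o(1)$. Indeed, for $L\ge1$ the inequality $q^2L^2\Gamma\Delta\le24^{-2}$ already implies (7), because $\Delta\le\Gamma$.

Balancing the terms of (8) gives the number of steps, as verified in Appendix C.

**Corollary 6** (Iteration Complexity of DDPMs). *Let $\epsilon\in(0,1)$, $L\ge1$, and $R_0:=\mathcal R_q(\mu\|\xi)<\infty$. Choose*
$$\Gamma=\tfrac12\log\Big(e^2+\frac{qR_0}\epsilon\Big),\qquad K=\Big\lceil\frac{75\,qL^2d\,\Gamma^2}{\epsilon}\Big\rceil,\qquad h_k=\frac\Gamma K .$$
*If Assumption 4 holds and the middle term of (8) is at most $\epsilon$, then $\mathcal R_\alpha(\mu\|\widehat\mu)\le3\epsilon$.*

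**Remark 2** (Dependence on the Order). Up to logarithms, $K$ is of order $\alpha L^2d/\epsilon$, compared with $\alpha^4L^2d/((\alpha-1)\epsilon)$ in [1]. For large $\alpha$ the gain comes entirely from the hypercontractive mixing bound, which could also be inserted into the argument of [1].

### C. Technique Overview

The heart of the proof is the following pointwise estimate, proved in Appendix B.

**Proposition 7.** *Let Assumption 4 hold, and suppose that $h_k\le1/3$ and $24qLh_k\le1$. Then for every $x\in\mathbb R^d$,*
$$\mathcal R_q\big(P_k(x,\cdot)\|Q_k(x,\cdot)\big)\le q\Big(8h_k\|S_k(x)-s_k(x)\|^2+2h_k^3\|s_k(x)\|^2+72L^2d\,h_k^2\Big). \tag{10}$$

*Proof of Theorem 5.* Multiplying the first two bounds in (7) gives $\Delta^2\le1/24$, so Proposition 7 applies to every step. Insert (10) into (5), with $\widehat\rho_0=\xi$, and use $\sum_kh_k^2\le\Gamma\Delta$. Separating the two random sums by Cauchy–Schwarz, we obtain
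$$\begin{aligned}
\mathcal R_\alpha(\mu\|\widehat\mu)\le{}&\mathcal R_q(\rho_0\|\xi)+\frac{\log\mathbb E\exp\big(16q(q-1)\Gamma\varepsilon_{\rm score}^2\big)}{2(q-1)}+72\,qL^2d\,\Gamma\Delta\\
&+\frac1{2(q-1)}\log\mathbb E\exp\Big(\sum_kw_k\frac{\|s_k(X_k)\|^2}{4L}\Big),
\end{aligned}$$
where $w_k:=16q(q-1)Lh_k^3$. The mixing bound (Lemma 8) turns the first term into the first term of (8). By (7),
$$\sum_kw_k\le16q(q-1)L\Gamma\Delta^2\le1 .$$
Score concentration (Lemma 9) therefore bounds the last term by $4(\log2)\,qLd\,\Gamma\Delta^2$. This is at most $3qL^2d\,\Gamma\Delta$ because $\Delta\le L$, and (8) follows.

For (9), compare term by term. The weighted AM–GM inequality gives $(e^{2\Gamma}+q-1)/q\ge e^{2\Gamma/q}$. Next, $2(q-1)=4(\alpha-1)$ and $16q(q-1)=8(2\alpha-1)(4\alpha-4)$. Finally, $q\le2\alpha^2/(\alpha-1)$. ∎

## V. Discussion

*a) Target Distribution:* The proof uses no tail assumption on $\mu$, which is why $m$ and $\sigma$ are absent from (8). This does not extend the guarantee to heavy-tailed targets. By Hölder's inequality, finiteness of $\mathcal R_q(\mu\|\xi)$ already forces $\mathbb E_\mu e^{c\|x\|^2}<\infty$ for some $c>0$.

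*b) Smoothness of the Score Function:* The Lipschitz bound is needed only at the grid times, and the estimates $S_k$ need only be measurable.

*c) Critically Damped DDPMs:* The paper [1] also extends its main theorem to a kinetic sampler. We do not treat that extension, and Proposition 7 as stated concerns only the isotropic transitions (2).

## VI. Conclusion

The Rényi error bound for DDPMs follows from comparing one exact reverse step with one Gaussian step. Bayes' rule controls the curvature of their log-ratio, Tweedie's formula gives the difference of their means, and Cauchy–Schwarz sums the resulting errors. This recovers the theorem of [1] with explicit constants and without following the diffusion between grid points.

## Appendix A: Proof of Theorem 2

Let $\Lambda$ be the ratio of the two joint densities, evaluated at $(X_0,\dots,X_K)$, and let $D:=\sum_kD_k(X_k)$. By the definition of $D_k$,
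$$\int\Big(\frac{P_k(x,y)}{Q_k(x,y)}\,e^{-D_k(x)}\Big)^{q-1}P_k(x,y)\,\mathrm dy=1\qquad\text{for all }x .$$
Integrating out $X_K,X_{K-1},\dots,X_1$ in turn therefore gives
$$\mathbb E\big[(\Lambda e^{-D})^{q-1}\big]=e^{(q-1)\mathcal R_q(\rho_0\|\widehat\rho_0)} .$$
Since $\alpha-1=(q-1)/2$, data processing and Cauchy–Schwarz yield
$$e^{(\alpha-1)\mathcal R_\alpha(\rho_K\|\widehat\rho_K)}\le\mathbb E\big[\Lambda^{\alpha-1}\big]\le\mathbb E\big[(\Lambda e^{-D})^{q-1}\big]^{1/2}\;\mathbb E\big[e^{(q-1)D}\big]^{1/2}.$$
Take logarithms and divide by $\alpha-1$. ∎

## Appendix B: Supplementary Materials for the Proof of Theorem 5

### A. Technical Lemmas

**Lemma 8** (Mixing). $\ \displaystyle\mathcal R_q(\rho_0\|\xi)\le\frac{q}{e^{2\Gamma}+q-1}\,\mathcal R_q(\mu\|\xi)$.

*Proof.* Let $g=\mu/\xi$ and $r=1+(q-1)e^{-2\Gamma}\le q$. The OU kernel is reversible with respect to $\xi$, so $\rho_0/\xi=U_\Gamma g$. Taking logarithms in (4) gives
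$$\frac{q-1}q\,\mathcal R_q(\rho_0\|\xi)\le\frac{r-1}r\,\mathcal R_r(\mu\|\xi)\le\frac{q-1}{e^{2\Gamma}+q-1}\,\mathcal R_q(\mu\|\xi).\qquad∎$$

**Lemma 9** (Score Concentration). *Under Assumption 4, if $w_k\ge0$ and $w:=\sum_kw_k\le1$, then*
$$\mathbb E\exp\Big(\sum_kw_k\frac{\|s_k(X_k)\|^2}{4L}\Big)\le2^{wd/2}.$$

*Proof.* Since $s_k$ is $L$-Lipschitz, $\rho_k(x+u)\ge\rho_k(x)\,e^{\langle u,s_k(x)\rangle-L\|u\|^2/2}$. Integrating in $x$ gives $\mathbb E\,e^{\langle u,s_k(X_k)\rangle}\le e^{L\|u\|^2/2}$ for every $u$. Averaging over $u=\Xi/\sqrt{2L}$ then gives
$$\mathbb E\,e^{\|s_k(X_k)\|^2/(4L)}\le\mathbb E\,e^{\|\Xi\|^2/4}=2^{d/2}.$$
Now apply Hölder's inequality with weights $w_k$, giving the remaining weight $1-w$ to the constant $1$. ∎

**Lemma 10** (Gaussian Comparison). *Let $\pi=e^f\xi$ be a probability distribution with mean $b$. If $\nabla f$ is $\kappa$-Lipschitz and $8q\kappa\le1$, then*
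$$\mathcal R_q(\pi\|\xi)\le2q\|b\|^2+8q\kappa^2d .$$

*Proof.* Let $\psi(t):=\log\mathbb E_\xi e^{tf}$ and $\pi_t:=e^{tf-\psi(t)}\xi$, so that $\psi(1)=0$ and $\pi_1=\pi$. With $z$ denoting the variable of integration, put
$$G^2:=\sup_{1\le t\le q}\mathbb E_{\pi_t}\|\nabla f\|^2,\qquad N^2:=\sup_{1\le t\le q}\mathbb E_{\pi_t}\|z\|^2 .$$
Since $|f(z)|\le\kappa\|z\|^2/2+O(1+\|z\|)$, we have $e^{tf(z)}\xi(z)=O(e^{-\|z\|^2/4})$ uniformly in $t\in[0,2q]$. Hence $G$ and $N$ are finite, and we may differentiate under the integral and integrate by parts.

The LSI (3) for $\pi_t$ gives $t\psi'(t)-\psi(t)\le t^2G^2/2$ on $[1,q]$, that is, $(\psi(t)/t)'\le G^2/2$. Integrating from $1$ to $q$, we get
$$\mathcal R_q(\pi\|\xi)=\frac{\psi(q)}{q-1}\le\frac q2\,G^2. \tag{11}$$

To bound $G$, we use $\nabla\pi_t=(t\nabla f-z)\pi_t$ twice. First, $\int\operatorname{div}(z\pi_t)=0$ gives
$$\mathbb E_{\pi_t}\|z\|^2=d+t\,\mathbb E_{\pi_t}\langle z,\nabla f\rangle .$$
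Thus $N^2\le d+qNG$, and so $N\le\sqrt d+qG$. Second, $\int\nabla\pi=0$ gives $\mathbb E_\pi\nabla f=b$, and therefore
$$\|\nabla f(z)-b\|\le\kappa\,\mathbb E_{z'\sim\pi}\|z-z'\|\le\kappa(\|z\|+N).$$
Taking $L^2(\pi_t)$ norms and then the supremum over $t$, we find
$$G\le\|b\|+2\kappa N\le\|b\|+2\kappa\sqrt d+G/4 .$$
Hence $G^2\le\frac{16}9(\|b\|+2\kappa\sqrt d)^2\le4\|b\|^2+16\kappa^2d$. Substitute this into (11). ∎

### B. Proof of Proposition 7

Fix $k$ and $x$, and write $h=h_k$, $v=v_k$, $a=a_k(x)$, $s=s_k(x)$, and $S=S_k(x)$. Since $h\le1/3$ and $e^{2/3}<2$, convexity gives $v\le3h$. By (1) and Bayes' rule,
$$\rho_k(x)\,P_k(x,y)=c\,\rho_{k+1}(y)\exp\Big(-\frac{\|y-e^hx\|^2}{2v}\Big), \tag{12}$$
where $c$ depends on neither $x$ nor $y$.

*a) Curvature:* Change variables by $y=a+\sqrt v\,z$, which preserves Rényi divergences. Then $Q_k(x,\cdot)$ becomes $\xi$, and $P_k(x,\cdot)$ becomes a distribution $\pi=e^f\xi$. The Gaussian factors in (2) and (12) have the same covariance, so
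$$f(z)=\log\rho_{k+1}(a+\sqrt v\,z)+(\text{an affine function of }z).$$
Thus $\nabla f$ is $\kappa$-Lipschitz with $\kappa:=3Lh\ge Lv$, and $8q\kappa\le1$.

*b) Mean:* Integrate (12) in $y$ and differentiate in $x$. This is legitimate because the Gaussian factor has a bounded gradient, and it gives Tweedie's formula
$$\int y\,P_k(x,y)\,\mathrm dy=e^hx+ve^{-h}s .$$
Since $ve^{-h}=(e^h-1)(1+e^{-h})$, the mean of $\pi$ is
$$b=\frac{e^hx+ve^{-h}s-a}{\sqrt v}=\frac{e^h-1}{\sqrt v}\Big(2(s-S)-(1-e^{-h})s\Big).$$
Using $(e^h-1)^2/v=\tanh(h/2)\le h/2$ and $1-e^{-h}\le h$, we obtain
$$\|b\|^2\le4h\|S-s\|^2+h^3\|s\|^2 .$$
Lemma 10, with this bound and $\kappa=3Lh$, gives (10). ∎

## Appendix C: Proof of Corollary 6

We have $\Delta=\Gamma/K\le\epsilon/(75qL^2d\,\Gamma)$. Since $L,d,\Gamma\ge1$ and $\epsilon<1$, condition (7) holds, and the last term of (8) is at most $\epsilon$. The first term is at most $qe^{-2\Gamma}R_0\le\epsilon$, and the middle term is at most $\epsilon$ by hypothesis. ∎
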